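# The Optimal Rate of Cyclic Wrap-Around Multi-Access Coded Caching with Private Caches under Uncoded Placement, within an Additive Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coded caching network in which a server holds $N\ge K$ files and each of $K$ users reads a private cache and $L\ge2$ consecutive access caches on a ring. Let $\gamma_a$ and $\gamma_p$ be the replication factors of the access and private memories. Suppose that both are integers and that $t=\gamma_a+\gamma_p$ lies between $1$ and $K$. We prove that the optimal worst-case rate under uncoded placement and arbitrary delivery is

$$\frac{K}{t+1}-(L-1)\log_2\left(1+\min\left\{t,\frac{K\gamma_a}{(L-1)t^2}\right\}\right)$$

to within $10(L-1)$ files. For a fixed access degree, this determines the rate up to an additive constant. The best previous general guarantee was a factor of two, in the absence of private caches. The logarithmic saving is achieved by passing XORs along chains of users whose lengths are powers of two. The matching converse decodes the users along a binary tree.

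*Index Terms:* Coded caching, multi-access network, private caches, uncoded placement, additive gap.

## I. Introduction

Coded caching was proposed by Maddah-Ali and Niesen [1] for $K$ users with dedicated caches. When the caches together hold $t$ copies of the library, their scheme, called the MAN scheme, serves $t+1$ users with each transmission. It is optimal under uncoded placement if there are at least as many files as users [2], [3].

Hachem, Karamchandani and Diggavi [4] introduced the network in which each user reads $L$ consecutive caches on a ring. A basic question is how much this overlapping access is worth. Schemes and lower bounds were developed in [5]–[8], and [6] showed that coding gains above $t+1$ are possible. Recently, Wan, Wei, Cheng and Caire [9] found the optimal delivery for the widely used cyclically $L$-separated placement. Its rate is

$$R_{\rm cyc}=\frac{(K-tL)(K-tL+t)}{K(t+1)},\qquad t\le K/L. \tag{1}$$

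They also proved a converse for arbitrary uncoded placement. It is tight for $t\le1$ and within a factor of two of their scheme in general.

Singh, Mahesh and Rajan [10] gave each user a private cache as well, and called the result the Cyclic Wrap-Around Multi-Access plus Private (CW-MAP) setting. They derived a cut-set bound and a scheme that meets it when a user can read all but a $1/K$ fraction of the library. They asked for better schemes in the low memory regime and for tighter lower bounds.

This paper answers both questions under uncoded placement, up to an additive $O(L)$. Compared with dedicated caches of the same total size, overlapping access saves a number of files that is logarithmic in the system parameters. The coefficient of the binary logarithm is exactly $L-1$.

### A. Our Contributions

All results assume $N\ge K$ and uncoded placement.

- Two lower bounds are derived for arbitrary delivery (Theorem 1).
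- A scheme using only XOR operations is constructed (Theorem 2).
- For integer replication factors with $1\le t\le K$, the optimal rate is determined to within $10(L-1)$ files (Theorem 3). In the many-user limit, the bounds are at most $5(L-1)$ apart (Corollary 1).
- For integer $t\ge1$, the MAN scheme is shown to be optimal to first order whenever $Lt/K\to0$ (Corollary 2).
- Without private caches, the excess of (1) over the optimum is determined up to $O(L)$. It is unbounded for every fixed $L\ge2$ (Corollary 3).

Several ingredients are borrowed. The placement uses the product structure of [14], [15], the subset structure of [1], and cyclic shifts as in [7]. The converse averages over demands as in [2], [3], and uses the greedy description of the Lovász extension [11]. Submodularity bounds for index coding appear in [12], and trees of entropy inequalities were used for dedicated caches in [13]. The new ingredients are the chain code of Lemma 1 and the inequalities of Lemmas 3 and 5.

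*Organization of the paper:* Section II gives the model and Section III states the results. Section IV constructs the scheme, and Section V proves the lower bounds. Section VI compares the bounds numerically, and Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are to base two, $\oplus$ is bit-wise XOR, and $\mathbf 1$ denotes an indicator.

## II. System Model and Preliminaries

### A. System Model

We use the $(K,L,M_a,M_p,N)$-CW-MAP setting of [10], with $2\le L\le K\le N$. The server has $N$ independent files $W_1,\dots,W_N$, each of $B$ uniform bits. There are $K$ access caches of size $M_aB$ bits. User $k$ reads access caches $k,\dots,k+L-1$, with indices modulo $K$, and a private cache of size $M_pB$ bits.

1. *Placement phase:* Before the demands are known, each cache stores a subset of the bits of the library.
2. *Delivery phase:* User $k$ requests $W_{d_k}$. The server broadcasts $X$, an arbitrary function of the library and the demands, of length at most $RB$ bits. Each user must recover its file from $X$, the demands and the caches it reads.

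**Definition 1.** The optimal worst-case rate under uncoded placement, $R^{\rm u}_{M_a,M_p}$, is the infimum of the rates $R$ for which such a scheme exists for some $B$.

Throughout, we put

$$\ell=L-1,\qquad \gamma_a=\frac{KM_a}{N},\qquad \gamma_p=\frac{KM_p}{N},\qquad t=\gamma_a+\gamma_p,$$

and assume $1\le t\le K$. We also use

$$q=\frac Kt=\frac{N}{M_a+M_p},\qquad \theta=\frac{\gamma_a}{t},\qquad \Gamma=\frac{\theta q}{\ell}=\frac{K\gamma_a}{\ell t^2},\qquad G=\min\{t,\Gamma\}.$$

Thus $\theta$ is the share of the total memory that lies in access caches.

### B. MAN Scheme

User $k$ can treat access cache $k$ and its private cache as a single dedicated cache. For integer $t$, the MAN scheme [1] then gives

$$R^{\rm u}_{M_a,M_p}\le R_{\rm MAN}=\frac{K-t}{t+1}. \tag{2}$$

## III. Main Results

### A. Lower Bound on the Optimal Rate

**Theorem 1.** *For the CW-MAP setting with $1\le t\le K$,*

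$$R^{\rm u}_{M_a,M_p}\ge \frac{K}{t+1}-\ell\log(1+\Gamma)-2\ell, \tag{3}$$

$$R^{\rm u}_{M_a,M_p}\ge \frac{K}{t+1}-\ell\log(1+t)-10\ell. \tag{4}$$

*Proof:* See Section V. ∎

### B. Achievable Rate

**Theorem 2.** *For the CW-MAP setting with $1\le t\le K$ and rational $\gamma_a,\gamma_p$,*

$$R^{\rm u}_{M_a,M_p}\le \frac{K}{\lfloor t\rfloor}-\ell\log(1+\Gamma)+3\ell. \tag{5}$$

*If $\gamma_a$ and $\gamma_p$ are integers, then also*

$$R^{\rm u}_{M_a,M_p}\le \frac{K}{t+1}-\ell\log(1+G)+10\ell. \tag{6}$$

*Proof:* See Section IV. ∎

### C. Optimality Results

**Theorem 3.** *Let $2\le L\le K\le N$, and let $\gamma_a,\gamma_p$ be nonnegative integers with $1\le t\le K$. Then*

$$\left|R^{\rm u}_{M_a,M_p}-\left(\frac{K}{t+1}-(L-1)\log(1+G)\right)\right|\le10(L-1).$$

*Proof:* Combine (3), (4) and (6). ∎

**Remark 1.** Theorem 3 is informative when $q$ is large compared with $L$, that is, in the low memory regime. When $q=O(L)$, the rate itself is $O(L)$.

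**Corollary 1.** *Fix $L$ and rational ratios $M_a/N$ and $M_p/N$ whose sum lies in $(0,1]$. As $K\to\infty$ with $N\ge K$, every limit point of $R^{\rm u}_{M_a,M_p}$ lies in*

$$\big[\,q-\ell\log(1+\Gamma)-2\ell,\ \ q-\ell\log(1+\Gamma)+3\ell\,\big].$$

*Proof:* The numbers $q$ and $\Gamma$ are fixed, and both $K/(t+1)$ and $K/\lfloor t\rfloor$ tend to $q$. Apply (3) and (5). ∎

**Remark 2.** Corollary 1 gives the relative value of the two kinds of memory. Keep $M_a+M_p$ fixed and divide the access share $\theta$ by $2^k$. As long as $\Gamma\ge1$, the many-user rate rises by $k(L-1)+O(L)$ files.

**Corollary 2.** *For integer $t\in[K]$,*

$$1-\frac{2\ell}{q}\left(2+\log\left(1+\frac q\ell\right)\right)\le \frac{(t+1)R^{\rm u}_{M_a,M_p}}{K}\le\frac{(t+1)R_{\rm MAN}}{K}\le1 .$$

*In particular, $R^{\rm u}_{M_a,M_p}/R_{\rm MAN}\to1$ whenever $Lt/K\to0$.*

*Proof:* Use (2) and (3), with $\Gamma\le q/\ell$ and $K/(t+1)\ge q/2$. ∎

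**Corollary 3.** *Let $M_p=0$, and let $t$ be an integer with $1\le t\le K/L$. Then*

$$\left|R_{\rm cyc}-R^{\rm u}_{M_a,0}-\ell\log\left(1+\min\left\{t,\frac K{\ell t}\right\}\right)\right|\le13\ell .$$

*Proof:* By (1), $0\le K/(t+1)-R_{\rm cyc}\le2L-1\le3\ell$. Apply Theorem 3. ∎

## IV. Achievability Scheme

We first solve an auxiliary problem in which the server can hand a separate message to each cache in a block of consecutive users. We then superpose the messages of many blocks on the broadcast link. All sizes below are rational, and $B$ is chosen so that they are whole numbers of bits.

### A. Motivating Example

**Example 1.** Take $L=2$, four users, five access caches and no private caches. User $j$ reads caches $j$ and $j+1$, and wants $V_j=(V_{j,1},\dots,V_{j,5})$. Cache $i$ stores $V_{j,i}$ for every $j$. Put

$$y_1=V_{1,5},\qquad y_2=V_{2,5},\qquad y_3=V_{3,1},\qquad y_4=V_{4,1}.$$

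Hand caches $2$, $3$ and $4$ the respective messages

$$y_1\oplus y_3\oplus y_4,\qquad y_1\oplus y_2\oplus y_3\oplus y_4,\qquad y_1\oplus y_2\oplus y_4 .$$

User 1 knows $y_3$ and $y_4$, so it obtains $y_1$. User 4 obtains $y_4$ in the same way. Users 2 and 3 each add the two messages they see, obtaining $y_2$ and $y_3$.

Three messages have served four users. Longer chains also save one message each, and they deliver parts stored farther away. Each doubling of the length therefore gives a new saving, until the access caches have no room for more messages.

### B. Coding within a Block

Fix an integer $D\ge1$ and let $D'=D+\ell$. A *block* has $D$ users, $D'$ access nodes and $D$ private nodes. User $j$ reads access nodes $j,\dots,j+\ell$ and private node $j$. An access node $\nu$ has size $s_\nu=\theta$, and a private node has size $s_\nu=(1-\theta)D'/D$. The sizes sum to $D'$.

User $j$ wants a string $V_j$ of $D'$ units and an *extra string* of $Y\ge0$ units. Each $V_j$ is cut into parts of sizes $s_\nu$, and node $\nu$ stores the $\nu$-th part of every $V_j$. The extra strings are not stored. Each user thus knows

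$$\kappa=\theta L+(1-\theta)D'/D$$

units of its string. The server hands each node $\nu$ a message of $\rho s_\nu$ units, where $\rho\ge0$. This message is seen by the users who read $\nu$.

**Lemma 1.** *Let $J\ge0$ be an integer and put $Q=\ell(2^{J+1}-2-J)$.*

*(i) All users can recover both of their strings if*

$$\theta\rho\ge2Q\qquad\text{and}\qquad \kappa+\frac{\rho D'}{D}+\ell J-\frac{2\ell Q}{D}\ge D'+Y. \tag{7}$$

*(ii) Without using the stored parts, each user can be sent any string of $\rho D'/D$ units.*

*Proof:*

*Chains.* For $i\in[J]$ and $e\in[\ell]$, let $h=2^{i-1}$. A chain of type $(i,e)$ is a sequence of users $u_1<\dots<u_{2h}$ in which $u_{h+1}-u_h=e$ and all other consecutive differences equal $\ell$. We use every chain contained in $[D]$.

Fix a portion of size $1-\theta$ in each private node. The *right piece* at user $j$ consists of this portion of private node $j$ and the part stored in access node $j+\ell$. The *left piece* is defined with access node $j$ instead. Both have unit size, and user $j$ knows these pieces of every $V_k$.

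In a chain, let $y_r$ be the right piece at $u_{2h}$ of $V_{u_r}$ if $r\le h$, and the left piece at $u_1$ of $V_{u_r}$ if $r>h$. For $r\in[2h-1]$, place the *link*

$$\xi_r=\bigoplus_{k\le\min(r,h)}y_k\ \oplus\bigoplus_{k>\max(r,h)}y_k$$

in the message of access node $u_r+\ell$. Both $u_r$ and $u_{r+1}$ read this node. An interior user obtains $y_r=\xi_{r-1}\oplus\xi_r$. User $u_1$ knows every term of $\xi_1$ other than $y_1$, and user $u_{2h}$ knows every term of $\xi_{2h-1}$ other than $y_{2h}$.

*Every piece delivered is new.* For $r\le h$,

$$u_{2h}-u_r=(2h-r-1)\ell+e.$$

As $r\in[h]$ and $e\in[\ell]$ vary, this takes each integer value in $((h-1)\ell,(2h-1)\ell]$ once. These ranges are disjoint for $h=1,2,4,\dots$. The same holds for $u_r-u_1$ when $r>h$.

Hence user $j$ receives right pieces at distinct users above $j$, and left pieces at distinct users below $j$. These pieces are disjoint from each other and from the parts that $j$ knows.

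*Counting links.* Let $n_j$ be the number of chains containing user $j$, and let $e_j\le\ell J$ be the number that end at $j$. Access node $j+\ell$ carries $n_j-e_j$ links, and

$$n_j-e_j\le\ell\sum_{i=1}^J(2^i-1)=Q.$$

The first $\ell$ access nodes carry none. The links therefore fit in the messages. A chain of type $(i,e)$ ends at every user $j>(2^i-1)\ell$, so

$$\sum_{j=1}^D(\ell J-e_j)\le\ell Q. \tag{8}$$

*The remaining space.* Put $A=\ell J+(\theta\rho D'-2\ell Q)/D$. The first condition in (7) gives $A\ge\ell J+2Q\ge n_j$. We claim that each user $j$ can be assigned $A-n_j$ units of free space in the access messages it sees.

By the supply–demand form of Hall's theorem, it suffices that no set of users asks for more than the free space it sees. Any set of users splits into subsets that see disjoint intervals of nodes. Each subset can be enlarged to an interval of users that sees the same nodes. So it suffices to check an interval of $r\le D$ users.

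These users see $r+\ell$ access nodes, of which the first $\ell$ carry at most $\ell Q$ links. By (8), their requests and all the links in these nodes total at most

$$rA-\sum_j e_j+\ell Q\le r(A-\ell J)+2\ell Q=\theta\rho(r+\ell)-\ell\left(1-\frac rD\right)(\theta\rho-2Q),$$

where the sum is over the interval. This is at most the available space $\theta\rho(r+\ell)$, which proves the claim.

Send uncoded bits in the assigned space and in the private messages. Counting known parts and chain pieces, user $j$ can collect

$$\kappa+n_j+(A-n_j)+\frac{\rho(1-\theta)D'}{D}=\kappa+\frac{\rho D'}D+\ell J-\frac{2\ell Q}D$$

units. This proves (i). Part (ii) is the same allocation with $J=Q=0$. ∎

### C. Placement and Delivery

Choose $n$ with $nD\ge K$. Block $b\in[n]$ consists of users $(b-1)D+1,\dots,bD$, taken modulo $K$, and its nodes are hosted by the corresponding caches. A cache may host several nodes. Choose a rational probability vector $(a_0,\dots,a_n)$ with $\sum_\tau\tau a_\tau\le t$.

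Split each file into $K$ equal portions, and treat them by the $K$ cyclic shifts of the construction below. We describe one portion.

*Placement Phase:* Let $F$ be a finite set of labels, each assigned to one node of a block. Node $\nu$ receives a fraction $s_\nu/D'$ of the labels.

Divide each file into layers $\tau=0,\dots,n$ of relative sizes $a_\tau$. Divide layer $\tau$ of file $i$ into equal packets

$$W_i(\mathcal T,x),\qquad \mathcal T\subseteq[n],\quad|\mathcal T|=\tau,\quad x\in F^{\mathcal T}.$$

For each $b\in\mathcal T$, store this packet in the node of block $b$ that has label $x_b$.

A bit has at most $t$ copies on average, and a fraction $\theta$ of all copies lies in access nodes. The cyclic shifts equalize the caches. Hence each access cache holds at most $N\theta t/K=M_a$ files, and each private cache holds at most $M_p$ files.

*Delivery Phase:* There is one stage for each $\tau\in[n]$. Suppose first that $a_\tau>0$. For every $\tau$-set $\mathcal T$, every $b\in\mathcal T$ and every $x'\in F^{\mathcal T\setminus\{b\}}$, apply Lemma 1(i) to block $b$ as follows:

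- The string $V_k$ consists of the packets $W_{d_k}(\mathcal T,x)$ for which $x$ extends $x'$.
- The extra string of user $k$ is the packet $W_{d_k}(\mathcal T\setminus\{b\},x')$.

The ratio of the two lengths is

$$\frac{Y_\tau}{D'}=\frac{a_{\tau-1}}{a_\tau}\cdot\frac{n-\tau+1}{\tau}. \tag{9}$$

Let $\rho_\tau$ satisfy (7). Cut the message of each node into equal segments, one for each of its labels. This gives a segment $X_b(\mathcal T,x)$ for each $x\in F^{\mathcal T}$, of length $\rho_\tau$ times that of a layer-$\tau$ packet. For all $\mathcal T$ and $x$, the server broadcasts

$$\bigoplus_{b\in\mathcal T}X_b(\mathcal T,x). \tag{10}$$

The rate of this stage is $a_\tau\rho_\tau$.

If $a_\tau=0$, only the extra strings are sent, using Lemma 1(ii) and the same superposition. The rate of the stage is then $Da_{\tau-1}(n-\tau+1)/\tau$.

*Decodability:* Suppose that a user in block $b$ reads the node with label $x_b$. For $b'\ne b$, the segment $X_{b'}(\mathcal T,x)$ depends only on packets whose $b$-th label is $x_b$. That node stores all such packets, so the user can extract $X_b(\mathcal T,x)$ from (10).

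The user therefore obtains every message that it sees in the block problem. It recovers $W_{d_k}(\mathcal T,x)$ in stage $|\mathcal T|$ if $b\in\mathcal T$, and in stage $|\mathcal T|+1$ otherwise.

### D. Rate of the Proposed Scheme

*Proof of (5):* Take $n=\lfloor t\rfloor$, $D=\lceil K/n\rceil$ and $a_n=1$. Only stage $n$ is needed, and $Y_n=0$. We claim that

$$R^{\rm u}_{M_a,M_p}\le D-1-\ell J\qquad\text{whenever}\qquad \ell(2^{J+2}-4-J)\le\theta(D-1). \tag{11}$$

The condition says that $2Q+\ell J\le\theta(D-1)$. With $\rho=D-1-\ell J$, it gives $\theta\rho\ge2Q$ and

$$\kappa+\frac{\rho D'}D+\ell J-\frac{2\ell Q}D=D'+\frac\ell D\big(\theta(D-1)-\ell J-2Q\big)\ge D'.$$

Thus (7) holds, and (11) follows.

Choose $J=\lfloor\log(\Gamma+4)\rfloor-2$. The condition is trivial if $J=0$. Otherwise its left side is at most $\ell(\Gamma-1)\le\theta q-1\le\theta(D-1)$. Finally, $D-1<K/\lfloor t\rfloor$ and $J>\log(1+\Gamma)-3$. ∎

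*Proof of (6):* If $G<128$, then (2) suffices. Otherwise $\gamma_a$ is a positive integer, and we put

$$J=\lfloor\log G\rfloor-5\ge2,\qquad D=2^{J+1}\ell,\qquad n=\left\lceil\frac KD\right\rceil,\qquad \lambda=\frac{2D}{\theta q}=\frac{2^{J+2}}\Gamma\le\frac18 .$$

Then $Q\le D\le q/16$ and $n\ge16t$. Let $a_\tau$ be proportional to $\lambda^{|\tau-t|}$ for $0\le\tau\le2t$, and zero otherwise. This distribution has mean $t$. For $1\le\tau\le2t$, set

$$\rho_\tau=D\left(1+\frac{Y_\tau}{D'}\right)-\delta,\qquad \delta=\frac{\ell(J-2)D}{D'}\le\frac D4 .$$

The second condition in (7) holds because $Q\le D$. For the first, (9) gives

$$\rho_\tau\ge\begin{cases}D+\lambda(q-D)-\delta,&\tau\le t,\\ D+\lambda^{-1}(q/2-D)-\delta,&t<\tau\le2t.\end{cases}$$

Both expressions are at least $\lambda q$. Hence $\theta\rho_\tau\ge2D\ge2Q$.

Adding the rates of stages $1,\dots,2t+1$ gives

$$R\le\sum_\tau a_\tau D\left(1+\frac{n-\tau}{\tau+1}\right)-(1-a_0)\delta=(n+1)D\sum_\tau\frac{a_\tau}{\tau+1}-(1-a_0)\delta. \tag{12}$$

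Pair the layers $t-i$ and $t+i$. Since $a_{t+i}\le\lambda^i$ and $(t+1)^2-i^2\ge(t+1)^2/(i+1)$ for $i\le t$,

$$\sum_\tau\frac{a_\tau}{\tau+1}-\frac1{t+1}=\sum_{i=1}^t\frac{2i^2a_{t+i}}{(t+1)((t+1)^2-i^2)}\le\frac{2\sum_{i\ge1}i^2(i+1)\lambda^i}{(t+1)^3}\le\frac{9\lambda}{(t+1)^3}.$$

Next, $(n+1)D\le K+2D\le9K/8$, $K\lambda=2Dt^2/\gamma_a\le2Dt^2$ and $D\le\ell t/16$. So the first term on the right of (12) is at most

$$\frac K{t+1}+\frac{23D}{t+1}\le\frac K{t+1}+\frac{3\ell}2 .$$

For the second term, $a_0\le8^{-t}\le2^{-J-1}$ and $D/D'\ge1-2^{-J-1}$. Therefore

$$(1-a_0)\delta\ge\ell(J-2)(1-2^{-J})\ge\ell(J-2)-\frac\ell8 .$$

Finally, $J>\log G-6\ge\log(1+G)-6.02$. Substituting these estimates in (12) proves (6). ∎

## V. Proof of the Lower Bounds

Fix an uncoded placement and a delivery scheme of rate $R$. The auxiliary notation of this section is independent of that of Section IV.

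### A. Groups, Marks and Information

Cut the ring open by adding access caches $K+1,\dots,K+\ell$ as copies of caches $1,\dots,\ell$. For each integer $g$, let *group* $U_g$ consist of the users whose indices lie in $((g-1)\ell,g\ell]$. It may be empty.

Place these users and their private caches at position $g$ on the real line. Place the access caches with indices in the same range at position $g-\frac12$. Every cache read by $U_g$ then lies in the open interval $(g-1,g+1)$.

Consider a demand vector with distinct entries. Let $\Omega$ be the set of all $NB$ bits of the library. Each bit has one *cache mark* for every cache that stores it, at the position of that cache. It also has a *demand mark* at $g$ if its file is requested in $U_g$. For an interval $I$, let $z_I(\beta)$ count the cache marks of bit $\beta$ in $I$, and let $c_I(\beta)$ count all its marks in $I$.

Fix a subset $\Omega'\subseteq\Omega$, and reveal all other bits to everyone. Sets and functions are restricted to $\Omega'$ whenever they appear in an inequality involving $f$ or $\Phi$ below. Let $\mathcal W_g$ be the set of bits with a demand mark at $g$, and let $\mathcal Z_g=\{z_{(g-1,g+1)}\ge1\}$. Identifying a set of bits with its values, define

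$$f(S\mid T)=I(X;S\mid T,\Omega\setminus\Omega').$$

This function is nonnegative and obeys the chain rule. Independence of the bits and decodability give, respectively:

- **(P1)** If $T\subseteq T'$ and $S\cap T'=\emptyset$, then $f(S\mid T)\le f(S\mid T')$.
- **(P2)** If $S\subseteq\mathcal W_g$ and $\mathcal Z_g\subseteq T$, then $f(S\mid T)=|S\setminus T|$.

For a nonnegative integer function $c$ on the bits, put

$$\Phi(c\mid T)=\sum_{i\ge1}f(\{c\ge i\}\mid T),\qquad\Phi(c)=\Phi(c\mid\emptyset).$$

The following facts are standard [11].

**Lemma 2.** *List the bits of $\Omega'$ in any order, and let $p(\beta)=f(\{\beta\}\mid\text{the preceding bits})$. If $T$ is an initial segment of the list, then*

$$\Phi(c\mid T)\le\sum_{\beta\notin T}p(\beta)c(\beta),$$

*with equality if $c$ is nonincreasing along the rest of the list. For every $T$, the function $\Phi(\cdot\mid T)$ is monotone and superadditive.*

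*Proof:* The chain rule and (P1) give $f(S\mid T)\le\sum_{\beta\in S\setminus T}p(\beta)$, with equality if $S\cup T$ is an initial segment. Sum this over the sets $S=\{c\ge i\}$. For superadditivity, list $T$ first and then sort the other bits by decreasing $c+c'$. Monotonicity is immediate. ∎

### B. Decoding along a Binary Tree

**Lemma 3.** *Let $m=2^J$ with $J\ge1$, and let $x$ be an integer. For each integer $g\in(x,x+m)$, let $I_g=(g-h,g+h)$, where $h=\gcd(g-x,m)$. Then, for every $T$,*

$$\Phi(c_{(x,x+m)}\mid T)\ge\sum_{g}\big|\{\beta\in\mathcal W_g\setminus T:z_{I_g}(\beta)=0\}\big|+\sum_{g-x\ \mathrm{odd}}f(\mathcal Z_g\mid T),$$

*where both sums are over $x<g<x+m$.*

*Proof:* Let $g=x+m/2$, so that $I_g=(x,x+m)$, and put $c'=c_{I_g}-\mathbf 1_{\mathcal W_g}$. The set $\{c'\ge1\}$ contains $\mathcal Z_g$. Adding $\mathbf 1_{\mathcal W_g}$ enlarges this set by exactly the bits of $\mathcal W_g$ with $z_{I_g}=0$, and it shrinks no other level set. By (P2),

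$$\Phi(c_{I_g}\mid T)\ge\Phi(c'\mid T)+\big|\{\beta\in\mathcal W_g\setminus T:z_{I_g}(\beta)=0\}\big|.$$

If $J=1$, use $\Phi(c'\mid T)\ge f(\mathcal Z_g\mid T)$. If $J>1$, use $c'\ge c_{(x,g)}+c_{(g,x+m)}$, superadditivity and induction. ∎

The next lemma allows different bits to be stored different numbers of times. We write $\mathbb E$ for the average over all bits of $\Omega$.

**Lemma 4.** *Let $\tau$ be a nonnegative integer function on $\Omega$, and let $v_g$ be real functions on $\Omega$, none depending on the demands. Let $0<\alpha(0)\le\dots\le\alpha(\Delta)$ be integers. Suppose that*

$$\Phi(\alpha\circ\tau)\ge\sum_g\sum_{\beta\in\mathcal W_g}v_g(\beta)$$

*for all distinct demands and all sets $\Omega'=\{\tau\le j\}$ with $0\le j\le\Delta$. Then*

$$R\ge\mathbb E\left[\frac{\mathbf 1\{\tau\le\Delta\}}{\alpha(\tau)}\sum_g|U_g|\,v_g\right].$$

*Proof:* Fix the demands. Let $r_i=I(X;\{\tau=i\}\mid\{\tau>i\})$, where the sets are taken in $\Omega$. Then $\sum_ir_i\le RB$. Let $b_i$ be the contribution of the bits with $\tau=i$ to the right side of the hypothesis. By Lemma 2, the hypothesis reads

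$$\sum_{i\le j}\big(\alpha(i)r_i-b_i\big)\ge0 .$$

Multiply this by $1/\alpha(j)-1/\alpha(j+1)\ge0$, taking $1/\alpha(\Delta+1)=0$, and sum over $j$. We get $RB\ge\sum_{i\le\Delta}b_i/\alpha(i)$. Now average over all distinct demands. A given bit is requested in $U_g$ with probability $|U_g|/N$. ∎

*Proof of (3):* Let $m=2^J$ with $J\ge1$, and let $s=\lceil K/((m-1)\ell)\rceil$. Consider the intervals $(x_i,x_i+m)$ with $x_i=i(m-1)$ and $0\le i<s$. Each nonempty group lies in exactly one of them, and consecutive intervals share at most $\ell$ access caches. Hence $\tau=\sum_iz_{(x_i,x_i+m)}$ satisfies

$$\mathbb E\tau\le\gamma_p+\frac{K+s\ell}K\gamma_a\le t_J,\qquad t_J=t+\frac{\gamma_a}{2^J-1}+\frac{\ell\gamma_a}K .$$

We have $\sum_ic_{(x_i,x_i+m)}\le\tau+1$. So Lemmas 2 and 3 give the hypothesis of Lemma 4, with $\alpha(\tau)=\tau+1$, $v_g=\mathbf 1\{z_{I_g}=0\}$ and $\Delta=\max\tau$.

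Within one tree, a mark lies in at most $J$ of the intervals $I_g$. Therefore $\sum_g|U_g|v_g\ge K-\ell J\tau$. Lemma 4 and Jensen's inequality give

$$R\ge\frac K{t_J+1}-\ell J. \tag{13}$$

By convexity,

$$\frac K{t_J+1}\ge\frac K{t+1}-\frac{K(t_J-t)}{(t+1)^2}\ge\frac K{t+1}-\frac{\ell\Gamma}{2^J-1}-\frac\ell4 .$$

Choose the integer $J=\log(1+\Gamma)+\epsilon$ with $0<\epsilon\le1$. Then $\Gamma/(2^J-1)\le2^{-\epsilon}$ and $\epsilon+2^{-\epsilon}\le3/2$. This proves (3). ∎

### C. Joining Short Trees

The proof of (3) counts some caches twice at every boundary between two trees, which is costly when the trees are short. To prove (4), we join trees of height about $\log t$ without this double counting. The loss at the boundaries is covered by the last sum in Lemma 3, which has not been used so far.

Let $m=2^J\ge2$, $\Delta=m/2$ and $\tau=z_{\mathbb R}$. Define

$$w(i)=(\Delta+1-i)^+,\qquad\varphi(i)=w(1)+\dots+w(i),\qquad\varphi(0)=0.$$

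For $0\le s<m$, let $h_s=\gcd(s,m)$, so that $h_0=m$. Put

$$\pi_g=\frac1m\sum_{s=0}^{m-1}\mathbf 1\{z_{(g-h_s,\,g+h_s)}=0\}.$$

**Lemma 5.** *For every $\Omega'$ and all distinct demands,*

$$\Phi\big(\varphi\circ(\tau+1)\big)\ge\sum_g\sum_{\beta\in\mathcal W_g}\left[\left(\Delta-\frac{\tau(\beta)}2\right)\pi_g(\beta)-\frac12z_{(g-m,g+m)}(\beta)\right].$$

*Proof:* For an integer $y$, write $c_y=c_{(-\infty,y)}$, and define

$$\Psi(y)=\Phi(\varphi\circ c_y),\qquad\sigma(g,y)=\sum_{r=1}^\Delta f(\mathcal Z_g\mid\{c_y>r\}).$$

*Step 1: one increment.* Fix an integer $x$ and let $y=x+m$. Put

$$E=\{\beta\in\mathcal W_x:z_{(x-m,x+m)}(\beta)=0\},\qquad E_i=E\cap\{c_y=i\}.$$

List the bits by decreasing $c_y$, with $E_i$ last among the bits having $c_y=i$. Let $p$ be as in Lemma 2. That lemma holds with equality for $\varphi\circ c_y$, and gives an upper bound for $\varphi\circ c_x$. Since $w$ is nonincreasing,

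$$\Psi(y)-\Psi(x)\ge\sum_\beta p\,w(c_y)\,(c_y-c_x)\ge\sum_\beta p\,w(c_y)\,c_{(x,y)}+\sum_{\beta\in E}p\,w(c_y), \tag{14}$$

where all functions are evaluated at $\beta$.

*Step 2: the groups inside the tree.* For $i\ge1$, we have $w(i)=\sum_{r=1}^\Delta\mathbf 1\{i\le r\}$. Each set $\{c_y>r\}$ is an initial segment of the list. Lemmas 2 and 3 therefore give

$$\begin{aligned}\sum_\beta p\,w(c_y)\,c_{(x,y)}&\ge\sum_{r=1}^\Delta\Phi(c_{(x,y)}\mid\{c_y>r\})\\&\ge\sum_{x<g<y}\ \sum_{\beta\in\mathcal W_g}w(c_y)\mathbf 1\{z_{I_g}=0\}+\sum_{\substack{x<g<y\\ y-g\text{ odd}}}\sigma(g,y).\end{aligned} \tag{15}$$

*Step 3: the boundary group.* Fix an odd $u$ with $0<u<m$, and let $T=\{c_{x+u}\ge i\}$ for some $i\ge1$. On $E$ we have $c_{x+u}=c_y$, so $E_i\subseteq T\subseteq\{c_y\ge i\}$. By the choice of the list and (P1),

$$\sum_{\beta\in E_i}p(\beta)=f(E_i\mid\{c_y\ge i\}\setminus E_i)\ge f(E_i\mid T\setminus E_i).$$

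Expand $f(E_i\cup\mathcal Z_x\mid T\setminus E_i)$ by the chain rule in both orders. Since $E_i\cap\mathcal Z_x=\emptyset$, property (P2) gives

$$f(E_i\mid T\setminus E_i)+f(\mathcal Z_x\mid T)\ge|E_i|.$$

For $i=1$ the second term vanishes, because $\mathcal Z_x\subseteq\{c_{x+u}\ge1\}$. Multiply by $w(i)\le\Delta$ and sum over $1\le i\le\Delta$ to obtain

$$\sum_{\beta\in E}p\,w(c_y)\ge\sum_{\beta\in E}w(c_y)-\Delta\,\sigma(x,x+u).$$

There are exactly $\Delta$ choices of $u$. Averaging over them gives

$$\sum_{\beta\in E}p\,w(c_y)\ge\sum_{\beta\in E}w(c_y)-\sum_{\substack{0<u<m\\u\text{ odd}}}\sigma(x,x+u). \tag{16}$$

*Step 4: summation.* Substitute (15) and (16) in (14), and sum over all integers $x$. Only finitely many terms are nonzero. The left side telescopes to $m\Phi(\varphi\circ c_{\mathbb R})$, which is at most $m\Phi(\varphi\circ(\tau+1))$. Each term $\sigma(g,g+u)$ occurs once with each sign, so these terms cancel.

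Group $g$ occurs once for each offset $s=g-x\in\{0,\dots,m-1\}$. For that offset, its bits are counted when $z_{(g-h_s,g+h_s)}=0$. Also $g<y\le g+m$, so $w(c_y)\ge\Delta-z_{(-\infty,g+m)}$ on $\mathcal W_g$. It follows that

$$\Phi\big(\varphi\circ(\tau+1)\big)\ge\sum_g\sum_{\beta\in\mathcal W_g}\pi_g\big(\Delta-z_{(-\infty,g+m)}\big).$$

The same argument on the reflected line gives this inequality with $z_{(g-m,\infty)}$ in place of $z_{(-\infty,g+m)}$. These two counts add up to $\tau+z_{(g-m,g+m)}$. Average the two inequalities and use $\pi_g\le1$. ∎

*Proof of (4):* Choose $m=2^J$ with $4t\le m<8t$. Apply Lemma 4, taking $v_g$ to be the bracket in Lemma 5 and

$$\alpha(\tau)=\varphi(\tau+1)=(\tau+1)\left(\Delta-\frac\tau2\right),\qquad0\le\tau\le\Delta .$$

For an integer $h$, a mark lies in $(g-h,g+h)$ for at most $2h$ integers $g$. Also $\frac1m\sum_s2h_s=J+2$. Hence

$$\sum_g|U_g|\pi_g\ge K-(J+2)\ell\tau,\qquad\sum_g|U_g|z_{(g-m,g+m)}\le2m\ell\tau.$$

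For $\tau\le\Delta$ we have $\Delta-\tau/2\ge m/4$, and so

$$\frac1{\alpha(\tau)}\sum_g|U_g|v_g\ge\frac K{\tau+1}-(J+6)\ell\ge\frac{K(2t+1-\tau)}{(t+1)^2}-(J+6)\ell .$$

The last step uses the tangent to $K/(\tau+1)$ at $\tau=t$. If $\tau>\Delta$, then $\tau\ge2t+1$ and the last expression is negative. It is therefore a lower bound, for every bit, on the quantity averaged in Lemma 4. Since $\mathbb E\tau\le t+\ell\gamma_a/K$,

$$R\ge\frac K{t+1}-\frac\ell4-(J+6)\ell .$$

Finally $J<\log t+3$, which gives (4). This completes the proof of Theorem 1. ∎

## VI. Numerical Comparison

Table I takes $L=2$ and lets $K\to\infty$ through multiples of $q$. Our lower bound is (13), optimized over $J$ and rounded down. Our achievable rate is (11). The bounds of [9] apply when there are no private caches, that is, when $\theta=1$.

**Table I.** Many-user bounds on the optimal rate under uncoded placement, for $L=2$.

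| $q$ | $\theta$ | Lower bound of [9] | Lower bound (13) | Rate (11) | Rate of [9] |
|---|---|---|---|---|---|
| 26 | 1 | 11.54 | 20.37 | 22 | 23.08 |
| 57 | 1 | 27.02 | 50.21 | 52 | 54.04 |
| 120 | 1 | 58.51 | 112.12 | 114 | 117.02 |
| 1013 | 1 | 505.00 | 1002.02 | 1004 | 1010.00 |
| 1013 | 1/4 | – | 1004.00 | 1006 | – |
| 1013 | 1/16 | – | 1005.99 | 1008 | – |

The gap between the earlier bounds grows linearly in $q$, while the new bounds stay about two files apart. The last three rows illustrate Remark 2: each division of the access share by four raises both bounds by about two files.

## VII. Conclusions and Directions for Future Works

For $N\ge K$ and integer replication factors with $1\le t\le K$, we determined the optimal rate of the CW-MAP network under uncoded placement to within $10(L-1)$ files. In the low memory regime, the leading term depends only on the total memory. The access degree and the division of the memory enter through a logarithmic second term. Three questions remain.

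1. The lower bounds rely on uncoded placement. We do not know whether coded placement can increase the logarithmic saving when the library is large.
2. The $O(L)$ term is not determined. It matters most when each user can read a constant fraction of the library.
3. The subpacketization of the scheme is at least exponential in $t$. It would be useful to obtain the same saving with fewer packets.
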